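# Linear convergence of a Jacobi-like algorithm for a few eigenvectors, and a randomized variant that converges globally under a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusu's Jacobi-like algorithm approximates $p$ extreme eigenvectors of a real symmetric matrix of order $n$ by greedily chosen $2\times2$ orthogonal transformations. Its known linear bound needs a positive definite matrix, equal weights and large pivots, and it covers only finitely many steps. We prove that the objective converges linearly to its limit for every symmetric matrix and all weights, with an explicit asymptotic factor. The limit need not be optimal. For unit weights, it is optimal if the initial trace error is below the gap $\gamma=\lambda_p-\lambda_{p+1}$, and the error then decays at least as fast as a multiple of $(1+\gamma/W)^{-k}$, where $W=\sum_{i\le p<j}(\lambda_i-\lambda_j)$. In the worst case, this threshold cannot be raised and no pivot rule improves the exponent by more than a factor $4+O(\gamma/L)$, where $L=\lambda_1-\lambda_n$. We then give a variant with random pivots, shortened angles and a shrinking block that needs no good starting point. For $p<n/2$ and $\gamma>0$, given $L$ and $\gamma$, it reaches trace error $\varepsilon\le L$ with probability at least $3/4$ after $O\big(p(n+p\log p)(L/\gamma)\log(nL/\varepsilon)\big)$ rotations, each of cost $O(n)$.

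## I. Introduction

Many tasks in signal processing and data analysis need only the dominant eigenspace of a symmetric matrix. Subspace iteration and Krylov methods compute it from matrix-vector products. The Jacobi method uses only plane rotations, but it computes all eigenvectors, and its standard bound requires on the order of $n^2$ rotations to halve the off-diagonal norm [2].

Rusu [1] adapted the Jacobi method to $p$ eigenvectors by greedily increasing a weighted sum of $p$ diagonal entries. The main result there, [1, Proposition 4], treats a positive definite matrix with condition number $\kappa$ and unit weights. It shows that each step multiplies the objective by at least $1+\delta/(pn\kappa^2)$, with $\delta\approx0.6$, as long as the pivot satisfies $S_{ij}^2\ge\lambda_n^2$. Since the objective is bounded, this hypothesis eventually fails. The result therefore gives no rate for the error and does not identify the limit.

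The objective is Brockett's trace function [3], on which Jacobi methods for full diagonalization have also been built [4]. For general nonconvex objectives, coordinate methods with Givens rotations approach stationarity at sublinear rates [5]–[7]. Usevich, Li and Comon [8] prove local linear convergence of a gradient-based Jacobi method under regularity conditions on the Hessian. The closest result to ours is due to Bresch and Melnyk [9]. They take $p=1$ and maximize the Rayleigh quotient along a dense random direction at each step. Once the error is at most $\gamma/2$, it contracts in expectation by $1-\gamma/(2(n-1)L)$. Their bound on the time needed to reach that region is exponential in $n$. Guarantees are also known for Grassmannian steepest descent [10], for shift-and-invert with coordinate updates [11], and for Oja's algorithm [12], [13]. These three methods do not proceed by Givens rotations.

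In this paper, we first prove linear convergence of the objective for the unchanged algorithm of [1], without any of the hypotheses above. For unit weights and a positive gap, we find the exact worst-case threshold on the initial error that guarantees the optimal limit, and the worst-case rate up to a constant in the exponent. We then construct a randomized variant that has no threshold. For $\gamma>0$, $p<n/2$ and $p\log p=O(n)$, it needs $O(np(L/\gamma)\log(nL/\varepsilon))$ rotations. To our knowledge, no earlier global bound for an iteration of Givens rotations on this problem is nearly linear in $n$. The arithmetic cost has the same order as the usual bound for shifted subspace iteration. Krylov methods still have a better dependence on $L/\gamma$.

Section II recalls the greedy algorithm, Section III states the results, and Section IV concludes. The proofs are in the appendices.

**Notation.** The matrix $S\in\mathbb R^{n\times n}$ is symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $L=\lambda_1-\lambda_n>0$. We put $\gamma_m=\lambda_m-\lambda_{m+1}$, and $g$ is the smallest positive $\gamma_m$. The lower left $(n-m)\times m$ block of $S$ is $B_m$. The trace error
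$$\Delta_m=\sum_{t=1}^m(\lambda_t-S_{tt})$$
is nonnegative by Ky Fan's inequality [16]. We write $\Theta_m$ for the principal angles between the first $m$ coordinate directions and a dominant $m$-dimensional eigenspace. During an iteration, these symbols refer to the current matrix. Finally, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $\mathbf 1$ is the all-ones vector. Arithmetic is exact.

## II. The greedy Jacobi-like algorithm

Given weights $\alpha\in\mathbb R^p$, let $A=\operatorname{diag}(\alpha,0,\dots,0)$, assumed not to be a multiple of the identity. After a permutation of the coordinates, its diagonal satisfies $a_1\ge\dots\ge a_n$. Indices with equal weight form *classes* $I,J,\dots$, and $I<J$ means $a_I>a_J$. The algorithm increases $F(S)=\operatorname{tr}(AS)$ by orthogonal similarities. The optimal value is $F_\star=\sum_ta_t\lambda_t$.

For $a_i>a_j$, let $d_{ij}$ be the larger eigenvalue of the principal submatrix on $\{i,j\}$. The *Jacobi transformation* at $(i,j)$ diagonalizes this submatrix and places $d_{ij}$ in position $(i,i)$. It increases $F$ by the score
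$$\mathcal C_{ij}=(a_i-a_j)(d_{ij}-S_{ii}).$$
Pairs of equal weight have score zero. Using a reflector instead of a rotation only changes signs of rows and columns, so we use rotations.

> **Algorithm 1 (Rusu [1]).** Start from $S^{(0)}=S$. Obtain $S^{(k+1)}$ by applying to $S^{(k)}$ the Jacobi transformation at any pair of largest score. Stop if all scores vanish.

Write $F_k=F(S^{(k)})$, $F_\infty=\lim F_k$ and $E_k=F_\star-F_k$. Summation by parts expresses the error and the weighted residual $R$ as
$$F_\star-F(S)=\sum_{m<n}(a_m-a_{m+1})\Delta_m,\qquad 
R^2:=\sum_{i<j}(a_i-a_j)S_{ij}^2=\sum_{m<n}(a_m-a_{m+1})\|B_m\|_F^2. \tag{1}$$

## III. The proposed analysis and method

We first relate the largest score to the residual, and the residual to the error. We then analyze Algorithm 1 and show where it fails. Finally, we change both the pivots and the angles to obtain a global guarantee.

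### A. The main building blocks

Define
$$W=\sum_{i\le p<j}(\lambda_i-\lambda_j)\quad\text{if }\alpha=\mathbf 1,\qquad W=L\cdot\#\{(i,j):a_i>a_j\}\quad\text{otherwise}.$$
In both cases $W\le npL$.

**Proposition 1.** For every symmetric $S$ and $1\le m<n$:

1. $R^2\le W\max_{i,j}\mathcal C_{ij}$;
2. $\|B_m\|_F^2\ge\Delta_m(\gamma_m-\Delta_m)$;
3. $\gamma_m\|\sin\Theta_m\|_F^2\le\Delta_m\le L\|\sin\Theta_m\|_F^2$. ∎

Part 2 is Temple's inequality applied to an exterior power, and part 3 is standard. Part 1 rests on the characteristic equation of the $2\times2$ submatrix. For one eigenvector, this equation and part 2 are also the tools of [9].

### B. Convergence analysis of the greedy algorithm

The first result has no hypothesis on the spectrum, the pivots or the starting point.

**Proposition 2.** For every symmetric $S$ and all weights, the residual at step $k$ of Algorithm 1 satisfies $R_k^2\le W(F_\infty-F_k)$. Unless the algorithm stops after finitely many steps,
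$$\limsup_{k\to\infty}\frac{F_\infty-F_{k+1}}{F_\infty-F_k}\le1-\frac gW .$$
If $F_\infty=F_\star$, the right side can be replaced by $1-1/Q$, where
$$Q=\sum_{I<J}\frac1{g_{IJ}}\sum_{i\in I,\,j\in J}(\lambda_i-\lambda_j).$$
Here $g_{IJ}$ is the smallest positive difference in the inner sum, or $\infty$ if there is none. ∎

The constant $Q$ depends on the weights only through their classes. For $\alpha=\mathbf 1$ and $\gamma_p>0$, it equals $W/\gamma_p$. For positive, strictly decreasing weights and $\lambda_1>\dots>\lambda_{p+1}$, it is
$$Q=\binom p2+\sum_{i\le p<j}\frac{\lambda_i-\lambda_j}{\lambda_i-\lambda_{p+1}} .$$
With distinct weights, then, each eigenvector contributes according to its own distance from the unwanted spectrum.

The next bound holds from the first step and identifies the limit.

**Proposition 3.** Let $\gamma=\min\gamma_m$ and $\Gamma=\min(a_m-a_{m+1})\gamma_m$, with both minima taken over the indices $m$ such that $a_m>a_{m+1}$. If $E_0<\Gamma$, then Algorithm 1 satisfies, for all $k\ge0$,
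$$E_k\le\frac{E_0}{1-E_0/\Gamma}\Big(1+\frac\gamma W\Big)^{-k}.$$
For $\alpha=\mathbf 1$, we have $\Gamma=\gamma=\gamma_p$, and $\|\sin\Theta_p\|_F^2\le E_k/\gamma$ at step $k$. ∎

For unit weights, $\gamma/W$ is the analogue of the ratio of least eigenvalue to trace that governs randomized coordinate descent for linear systems [15].

**Remark 1 (Comparison with the earlier bound).** For $\alpha=\mathbf 1$, equation (3) below gives $\mathcal C_{ij}\ge S_{ij}^2/L$. Under the hypotheses of [1, Proposition 4], we also have $0<F_k\le p\lambda_1$ and $L<\lambda_1$. Each step therefore multiplies $F_k$ by at least $1+1/(p\kappa^2)$. This recovers that result and removes its factor $n$.

We now show that, in the worst case, the threshold in Proposition 3 is exact and the exponent is correct up to a constant.

**Proposition 4.** Let $\alpha=\mathbf 1$, $m=n-p\ge2$ and $0<\gamma\le1/2$. Consider the spectrum with $p$ ones, one eigenvalue $1-\gamma$ and $m-1$ zeros, for which $L=1$ and $W=p(m-1+\gamma)$.

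1. Some $S$ with this spectrum has $E_0=\gamma$ and all scores equal to zero.
2. For every $k$, there is an $S$ with this spectrum and arbitrarily small $E_0>0$ such that every sequence of $k$ Jacobi transformations at pairs $i\le p<j$ leaves
$$E_k\ge E_0\exp\Big(-\frac{4\gamma}{1-\gamma}\Big(1+\frac k{p(m-1)}\Big)\Big).\qquad\blacksquare$$

The coefficient of $k$ in this exponent is $4+O(\gamma)$ times the one in Proposition 3. The bound covers every pivot rule, including rules that know the eigenvectors.

### C. The proposed randomized algorithm

By Proposition 4, a global guarantee requires a change of algorithm. From now on, $\gamma=\gamma_p$.

We keep $q\ge p$ *active* columns, which are the first $q$ columns of the accumulated orthogonal matrix $U$. Put $N=q(n-q)$ and $\beta=\|B_q\|_F$. An *ascent step* with parameter $\eta$ does nothing if $\beta=0$. Otherwise, it draws a pair $i\le q<j$ with probability $\pi_{ij}$ and uses the angle $\theta=\arctan t_{ij}$, where
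$$\pi_{ij}=\frac12\Big(\frac1N+\frac{S_{ij}^2}{\beta^2}\Big),\qquad t_{ij}=\frac{\eta S_{ij}}{\pi_{ij}} . \tag{2}$$
It replaces the columns $u_i,u_j$ by $u_i\cos\theta+u_j\sin\theta$ and $u_j\cos\theta-u_i\sin\theta$. Every rotation of $U$ is also applied to the current matrix as a similarity.

> **Algorithm 2.**
> **Input:** $S$, $p<n/2$, the values $L$ and $\gamma>0$, and $0<\varepsilon\le L$.
> **Output:** the first $p$ columns of $U$.
>
> 1. Set $K=c_0(n+p\log_2p)$, $\eta=1/(324pKL)$, $s=\lfloor\log_2p\rfloor$ and $U=I_n$. All $n$ columns are active.
> 2. Perform one stage for each $q=p+1+2^s,\ p+1+2^{s-1},\ \dots,\ p+2$, and a last stage for $q=p$:
>    - *Shrink.* Draw a uniformly random $q$-dimensional subspace of the span of the active columns. Rotate the active columns so that the first $q$ span this subspace. Only these remain active.
>    - *Ascend.* Perform $\lceil\tau/(\eta\gamma)\rceil$ ascent steps. Use $\tau=2\ln(KL/\varepsilon)$ in the first and last stages and $\tau=3$ in the others.

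Shrinking from $q'$ to $q$ columns takes at most $q'q$ rotations, obtained from the Givens QR factorization of a $q'\times q$ Gaussian matrix. An ascent step changes one row and one column of $B_q$. If the squared column norms of $B_q$ are stored, both sampling and updating cost $O(n)$ operations.

### D. Convergence analysis of the randomized algorithm

**Proposition 5.** There is an absolute constant $c_0$ with the following property. For every symmetric $S$, every $p<n/2$ with $\gamma=\lambda_p-\lambda_{p+1}>0$, and every $0<\varepsilon\le L$, Algorithm 2 uses
$$O\Big(p\,(n+p\log p)\,\frac L\gamma\,\log\frac{nL}\varepsilon\Big)$$
rotations, each of cost $O(n)$. With probability at least $3/4$, its output satisfies $\Delta_p\le\varepsilon$ and $\|\sin\Theta_p\|_F^2\le\varepsilon/\gamma$. The same holds if $L$ is replaced throughout by an upper bound and $\gamma$ by a positive lower bound. ∎

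The proof follows the tangents of the principal angles, as in analyses of Oja's algorithm [12], [13], and it uses oversampling as in [14]. Two further features give the stated count. First, the rule (2) bounds the variance of a step however unevenly the entries of $B_q$ are distributed. Second, halving the oversampling only doubles the expectation of our potential, and a short stage undoes this increase.

**Remark 2 (Repetition and return to the greedy rule).** Among $j$ independent runs, the one with the largest $\sum_{t\le p}S_{tt}$ fails with probability at most $4^{-j}$. After a successful run with $\varepsilon=\gamma/2$, one may continue with Algorithm 1 and $\alpha=\mathbf 1$. Proposition 3 then gives $E_k\le\gamma(1+\gamma/W)^{-k}$.

## IV. Conclusions

The objective of the greedy Jacobi-like algorithm always converges linearly, though not always to its optimum. For unit weights, an initial error below the gap guarantees the optimum, at a rate that no pivot rule improves by more than a constant factor in the worst case. Under a spectral gap, Algorithm 2 needs no condition on the initial error. Its output is generally dense, and we have not optimized its constants. We do not know whether the same global bound can be reached with full Jacobi angles.

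## Appendix: Proof of Proposition 1

*Part 1.* For $a_i>a_j$, put $c_{ij}=d_{ij}-S_{ii}$ and $w_{ij}=d_{ij}-S_{jj}$. Both lie in $[0,L]$. The characteristic equation of the submatrix is $c_{ij}w_{ij}=S_{ij}^2$, so
$$(a_i-a_j)S_{ij}^2=\mathcal C_{ij}w_{ij}. \tag{3}$$
With $\mathcal C=\max\mathcal C_{ij}$ and $Z_{IJ}=\sum_{i\in I,j\in J}w_{ij}$, we get
$$(a_I-a_J)\|S_{IJ}\|_F^2\le\mathcal C\,Z_{IJ}. \tag{4}$$
It suffices to show that $\sum_{I<J}Z_{IJ}\le W$. For $\alpha\ne\mathbf 1$, this follows from $w_{ij}\le L$.

For $\alpha=\mathbf 1$, we use $w_{ij}=S_{ii}-S_{jj}+c_{ij}$ and
$$\sum_{i\le p<j}(S_{ii}-S_{jj})=n\sum_{i\le p}S_{ii}-p\operatorname{tr}S=W-n\Delta_p .$$
The pairs $i\le p<j$ can be partitioned into $\max(p,n-p)$ matchings. The Jacobi transformations of one matching act on disjoint principal submatrices, so their gains $c_{ij}$ add. By Ky Fan's inequality, their total gain is at most $\Delta_p$. Hence $\sum c_{ij}\le n\Delta_p$ and $\sum w_{ij}\le W$.

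*Part 2.* On the $m$th exterior power of $\mathbb R^n$, consider the symmetric operator
$$\mathcal S(x_1\wedge\dots\wedge x_m)=\sum_i x_1\wedge\dots\wedge Sx_i\wedge\dots\wedge x_m .$$
Its eigenvalues are the sums of $m$ eigenvalues of $S$ with distinct indices. The two largest are $\mu=\sum_{t\le m}\lambda_t$ and $\mu-\gamma_m$. Thus $(\mathcal S-\mu)(\mathcal S-\mu+\gamma_m)$ is positive semidefinite.

For $e=e_1\wedge\dots\wedge e_m$, we have $\mathcal Se=(\mu-\Delta_m)e+b$, with $b\perp e$ and $\|b\|=\|B_m\|_F$. Evaluating the quadratic form at $e$ gives $\|B_m\|_F^2-\Delta_m(\gamma_m-\Delta_m)\ge0$.

*Part 3.* Write $S=V\Lambda V^T+\tilde V\tilde\Lambda\tilde V^T$, where $[V\ \tilde V]$ is orthogonal and $\Lambda$ holds the $m$ largest eigenvalues. Let $V_1,\tilde V_1$ be the first $m$ rows of $V,\tilde V$. Then
$$\Delta_m=\operatorname{tr}\big(\Lambda(I-V_1^TV_1)\big)-\operatorname{tr}\big(\tilde\Lambda\,\tilde V_1^T\tilde V_1\big).$$
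Both $I-V_1^TV_1$ and $\tilde V_1^T\tilde V_1$ are positive semidefinite, with trace $m-\|V_1\|_F^2=\|\sin\Theta_m\|_F^2$. Bounding $\Lambda$ and $\tilde\Lambda$ by their extreme entries proves the claim.

## Appendix: Proof of Proposition 2

Let $\mathcal C_k=F_{k+1}-F_k$. Proposition 1 gives $R_k^2\le W\mathcal C_k\le W(F_\infty-F_k)$.

Suppose that the algorithm does not stop. Write $S=S^{(k)}$ and $r=\|SA-AS\|_F$. Then
$$r^2\le2(a_1-a_n)R_k^2=O(\mathcal C_k)\to0 .$$
All implied constants below depend only on $A$ and the spectrum of $S$. We compare $S$ with a nearby block diagonal matrix. This is an explicit form of the Morse–Bott argument used in [8].

*Step 1: a nearby block diagonal matrix.* Let $\Pi_l$ be the spectral projectors of $S$, and put $\tilde A=\sum_l\Pi_lA\Pi_l$. This matrix commutes with $S$. Since distinct eigenvalues of $S$ differ by at least $g$, we have $\|A-\tilde A\|_F\le r/g$.

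In a common orthonormal eigenbasis of $S$ and $\tilde A$, replace the eigenvalues of $\tilde A$ by those of $A$, in the same order. The resulting matrix $\hat A$ commutes with $S$. The Hoffman–Wielandt inequality [16] says that the Euclidean distance between the sorted spectra of two symmetric matrices is at most their Frobenius distance. Hence $\|\hat A-A\|_F\le2r/g$.

The spectral projectors $\hat P_I$ of $\hat A$ and $P_I$ of $A$ are the same fixed polynomials in these matrices, so $\hat P_I-P_I=O(r)$. The matrix $M=\sum_I\hat P_IP_I$ satisfies $M=I_n+O(r)$ and $\hat AM=MA$. Also, $M^TM=\sum_IP_I\hat P_IP_I$ commutes with $A$. For large $k$, the orthogonal matrix $T=M(M^TM)^{-1/2}$ therefore satisfies $\hat AT=TA$, and $T=e^\Omega$ for a skew-symmetric $\Omega=O(r)$. It follows that $D=T^TST$ commutes with $A$. In other words, $D$ is block diagonal with respect to the classes.

*Step 2: expansion.* For any block diagonal symmetric $D$ and small skew-symmetric $\Omega$,
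$$S=e^\Omega De^{-\Omega}=D+[\Omega,D]+\tfrac12[\Omega,[\Omega,D]]+O(\|\Omega\|^3).$$
Define $\mathcal L_{IJ}X=D_{II}X-XD_{JJ}$. We have $[\Omega,D]_{IJ}=-\mathcal L_{IJ}\Omega_{IJ}$ and $\operatorname{tr}(A[\Omega,D])=0$. Using also $\operatorname{tr}(A[\Omega,X])=\operatorname{tr}([A,\Omega]X)$, we obtain, for $I<J$,
$$S_{IJ}=-\mathcal L_{IJ}\Omega_{IJ}+O(\|\Omega\|^2),\qquad 
F(D)-F(S)=\sum_{I<J}(a_I-a_J)\langle\Omega_{IJ},\mathcal L_{IJ}\Omega_{IJ}\rangle+O(\|\Omega\|^3). \tag{5}$$

*Step 3: the rate.* The value $F(D)$ lies in the finite set of sums $\sum_ta_t\lambda_{\sigma(t)}$ over permutations $\sigma$. Since $F(D)-F_k\to0$, we have $F(D)=F_\infty$ for all large $k$.

The operator $\mathcal L_{IJ}$ is self-adjoint. Its eigenvalues are the differences between eigenvalues of $D_{II}$ and of $D_{JJ}$. Let $g'_{IJ}\ge g$ be the smallest positive one, or $\infty$ if there is none. Then $\langle X,\mathcal L_{IJ}X\rangle\le\|\mathcal L_{IJ}X\|_F^2/g'_{IJ}$. By (5) and (4),
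$$F_\infty-F_k\le\sum_{I<J}\frac{(a_I-a_J)\|S_{IJ}\|_F^2}{g'_{IJ}}+O(r^3)\le\mathcal C_k\Big(\sum_{I<J}\frac{Z_{IJ}}{g'_{IJ}}+o(1)\Big). \tag{6}$$
The last sum is at most $W/g$. Since $F_\infty-F_{k+1}=F_\infty-F_k-\mathcal C_k$, the first rate follows.

Now suppose that $F_\infty=F_\star$. For large $k$, the spectrum of $D_{II}$ must be $(\lambda_i)_{i\in I}$, since otherwise exchanging two eigenvalues between classes would increase $F(D)$. Hence $g'_{IJ}=g_{IJ}$. Since $c_{ij}\to0$ and $S-D\to0$,
$$Z_{IJ}=|J|\operatorname{tr}S_{II}-|I|\operatorname{tr}S_{JJ}+o(1)=\sum_{i\in I,\,j\in J}(\lambda_i-\lambda_j)+o(1).$$
The last sum in (6) thus tends to $Q$, which gives the second rate.

## Appendix: Proof of Proposition 3

Put $x_k=E_k/\Gamma<1$ and $\rho=\gamma/W$. By (1), every $m$ with $a_m>a_{m+1}$ satisfies $\Delta_m/\gamma_m\le x_k$ at step $k$. Part 2 of Proposition 1 and (1) give $R_k^2\ge\gamma E_k(1-x_k)$. Part 1 then gives
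$$x_{k+1}\le x_k-\rho x_k(1-x_k).$$
Since $x/(1-x)$ is increasing,
$$\frac{x_{k+1}}{1-x_{k+1}}\le\frac{x_k}{1-x_k}\Big(1-\frac\rho{1+\rho x_k}\Big)\le\frac1{1+\rho}\cdot\frac{x_k}{1-x_k}.$$
Iterating and using $x_k\le x_k/(1-x_k)$ proves the bound on $E_k$. The bound on the angles is part 3 of Proposition 1.

## Appendix: Proof of Proposition 4

*Part 1.* Take $S=\operatorname{diag}(1,\dots,1,1-\gamma)\oplus\frac1m\mathbf 1\mathbf 1^T$, with blocks of orders $p$ and $m$. It has the required spectrum and $E_0=\gamma$. For $i\le p<j$, we have $S_{ij}=0$ and $S_{ii}\ge1/2\ge S_{jj}$, so all scores vanish.

*Part 2.* Let
$$D=I_p\oplus\tfrac{1-\gamma}m\mathbf 1\mathbf 1^T,\qquad H=I_m-\tfrac{1-\gamma}m\mathbf 1\mathbf 1^T .$$
We index $H$ and vectors of length $m$ by $p+1,\dots,n$. Take $S=e^\Omega De^{-\Omega}$, where $\Omega$ is skew-symmetric, has zero diagonal blocks, and has all entries of its upper right block equal to $-h$. We fix $k$ and let $h\to0$. There are finitely many pivot sequences, so the estimates below hold uniformly over them.

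We claim that, at each step, the current matrix is $D+O(h)$ and row $i$ of its upper right block is $h(Hx_i)^T+O(h^2)$, with $x_i$ independent of $h$. By (5), this holds initially with $x_i=\mathbf 1$.

A Jacobi rotation at $(i,j)$ has $\tan\theta=S_{ij}/w_{ij}$, so $\theta=h(Hx_i)_j/H_{jj}+O(h^2)$. Up to $O(h^2)$, it subtracts $\theta e_j^TH$ from row $i$ of the upper right block and leaves the other rows of that block unchanged. The claim is therefore preserved if $x_i$ is replaced by $x_i-e_j(Hx_i)_j/H_{jj}$, that is, by the update
$$(x_i)_j\leftarrow\omega\sum_{l\ne j}(x_i)_l,\qquad\omega=\frac{1-\gamma}{m-1+\gamma}. \tag{7}$$
The accumulated rotation is $I_n+O(h)$, so (5) applies at each step, with $\mathcal L X=XH$. It shows that the error is
$$h^2\sum_{i\le p}x_i^THx_i+O(h^3). \tag{8}$$

Since $\omega(m-1)<1$, there is a unique $\rho\in(0,1)$ with $\omega\sum_{l=1}^{m-1}\rho^{-l}=1$. The arithmetic–geometric mean inequality gives
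$$\rho^{-m/2}\le\frac1{\omega(m-1)}=1+\frac{m\gamma}{(1-\gamma)(m-1)},\qquad\text{so}\qquad-\ln\rho<\frac{2\gamma}{(1-\gamma)(m-1)} . \tag{9}$$

We show by induction that, after $u$ updates (7) of a vector $x_i$, its $l$th largest entry is at least $\rho^{u+l-1}$. This holds for $u=0$. At the next update, the $m-1$ untouched entries, in decreasing order, are at least $\rho^{u+1},\dots,\rho^{u+m-1}$. The new entry is at least $\omega\sum_{l=1}^{m-1}\rho^{u+l}=\rho^{u+m}$. This completes the induction.

Suppose that $x_i$ is updated $k_i$ times, so that $\sum_ik_i=k$. Since $H\succeq\gamma I_m$, the final vectors satisfy
$$\sum_ix_i^THx_i\ge\gamma m\sum_i\rho^{2(k_i+m-1)}\ge p\gamma m\,\rho^{2(m-1)+2k/p},$$
where the last step uses convexity. The initial value of this sum is $p\gamma m$. The result now follows from (8) for all sufficiently small $h$, because the last inequality in (9) is strict.

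## Appendix: Proof of Proposition 5

In the current coordinates, write $S=V\Lambda V^T+\tilde V\tilde\Lambda\tilde V^T$, where $[V\ \tilde V]$ is orthogonal and $\Lambda$ holds the $p$ largest eigenvalues. Let $V_1,\tilde V_1$ be the first $q$ rows of $V,\tilde V$, and let $V_2$ be the remaining rows of $V$. When $V_1$ has rank $p$, put
$$Y=(V_1^TV_1)^{-1}V_1^T,\qquad X=V_2Y,\qquad G=Y^TY,\qquad\Phi=\|Y\|_F^2=\operatorname{tr}(V_1^TV_1)^{-1}.$$
The number $\Phi$ depends only on the active subspace. The matrix $V_1Y$ is an orthogonal projector of rank $p$, and $V_1^TV_1+V_2^TV_2=I_p$. Hence
$$\xi:=\|X\|_F^2=\Phi-p .$$
Every stage has $q\le3p$, so $0\le\Delta_q\le3pL$. We use the potential
$$\Psi=\Phi\Big(1+\frac{\Delta_q}{3pL}\Big),\qquad\Phi\le\Psi\le2\Phi .$$
We take $c_0\ge4$, so that $K\ge4n$. Steps 2 and 3 also show that, almost surely, $V_1$ keeps rank $p$ up to and including the first moment at which $\Phi>K$.

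*Step 1: a drift inequality.* Write $B=B_q$. We claim that
$$\langle B,XG\rangle\ge\gamma\xi. \tag{10}$$
Let $S_1$ be the leading $q\times q$ block of $S$. From $SV=V\Lambda$ we get $B^TV_2=V_1\Lambda-S_1V_1$. Using $YV_1=I_p$ and $V_1YY^T=Y^T$,
$$\langle B,XG\rangle=\operatorname{tr}\big((V_1\Lambda-S_1V_1)YY^TY\big)=\operatorname{tr}(\Lambda YY^T)-\operatorname{tr}(YS_1Y^T).$$
Put $H=Y\tilde V_1$. Then $YY^T=I_p+HH^T$ and $YS_1Y^T=\Lambda+H\tilde\Lambda H^T$. Thus $\|H\|_F^2=\xi$, and
$$\langle B,XG\rangle=\operatorname{tr}(\Lambda HH^T)-\operatorname{tr}(H\tilde\Lambda H^T)\ge(\lambda_p-\lambda_{p+1})\,\xi .$$

*Step 2: one ascent step.* Primes denote values after the step, and expectations are conditional on the current state. We prove that
$$\Phi\le K\quad\Longrightarrow\quad\mathbb E\Psi'\le\Psi-2\eta\gamma\xi. \tag{11}$$
If $\beta=0$, then $\xi=0$ by (10), and (11) holds. Assume that $\beta>0$ and write $t=t_{ij}$. By (2), $\pi_{ij}$ is at least each of $1/(2N)$, $|S_{ij}|/(\sqrt N\beta)$ and $S_{ij}^2/(2\beta^2)$. Therefore
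$$|t|\le2\eta N|S_{ij}|,\qquad|t|\le\eta\sqrt N\beta,\qquad\pi_{ij}t^2\le2\eta^2\beta^2. \tag{12}$$
The matrix $B$ is a submatrix of $S-\frac12(\lambda_1+\lambda_n)I_n$, so $\|B\|_2\le L/2$ and $\beta^2\le pL^2$. Also $N\le3pK$. Let $X_j$ be the row of $X$ belonging to coordinate $j>q$. Then (12) and the value of $\eta$ give
$$|t|\le\frac{|S_{ij}|}{2L}\le\frac14,\qquad|t|\,\|X_j\|\le\eta\beta\sqrt{NK}\le\sqrt3\,\eta pKL\le\frac12. \tag{13}$$

Since $t$ has the sign of $S_{ij}$, the first bound in (13) yields
$$\Delta_q-\Delta_q'=\frac{2tS_{ij}-t^2(S_{ii}-S_{jj})}{1+t^2}\ge tS_{ij}\ge0,\qquad\text{and so}\qquad\mathbb E(\Delta_q-\Delta_q')\ge\eta\beta^2. \tag{14}$$

Next we follow $\Phi$. Let $C$ be the identity of order $q$ with its $(i,i)$ entry replaced by $\cos\theta$. Since $V_2=XV_1$, we have $V_1'=C(I_q+te_iX_j)V_1$. By (13), the number $\hat t=t/(1+tX_{ji})$ is defined and $|\hat t|\le2|t|$. The matrix
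$$\hat Y=Y(I_q-\hat t\,e_iX_j)C^{-1}$$
is a left inverse of $V_1'$. The pseudoinverse has the least Frobenius norm among left inverses, so $\Phi'\le\|\hat Y\|_F^2$. Moreover, $Y=\hat YC(I_q+te_iX_j)$, and (13) gives
$$\|\hat Y\|_F^2\ge\tfrac49\Phi. \tag{15}$$

Column $i$ of $Y(I_q-\hat te_iX_j)$ is $Ye_i/(1+tX_{ji})$, and $C^{-1}$ multiplies its squared norm by $1+t^2$. Expanding the square gives
$$\|\hat Y\|_F^2=\Phi-2\hat t\,(XG)_{ji}+\hat t^2G_{ii}(1+\|X_j\|^2).$$
Substituting $\hat t=t-t\hat tX_{ji}$ in the linear term, we obtain
$$\|\hat Y\|_F^2\le\Phi-2t(XG)_{ji}+4t^2\Big(|X_{ji}|\,|(XG)_{ji}|+G_{ii}(1+\|X_j\|^2)\Big).$$
By (2) and (10), $\mathbb E[t(XG)_{ji}]=\eta\langle B,XG\rangle\ge\gamma\xi$. Since $\|G\|_2\le\operatorname{tr}G=\Phi$, the sum of the large bracket over all pairs is at most
$$\|X\|_F\|XG\|_F+\Phi(n+\xi)\le\Phi(n+2\xi)\le3K\Phi .$$
The last bound in (12) now gives
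$$\mathbb E\|\hat Y\|_F^2\le\Phi-2\eta\gamma\xi+24K\eta^2\beta^2\Phi. \tag{16}$$

Finally,
$$\Psi'\le\|\hat Y\|_F^2\Big(1+\frac{\Delta_q}{3pL}\Big)-\|\hat Y\|_F^2\,\frac{\Delta_q-\Delta_q'}{3pL}.$$
Combining (14), (15) and (16), we get
$$\mathbb E\Psi'\le\Psi-2\eta\gamma\xi+\eta\beta^2\Phi\Big(48K\eta-\frac4{27pL}\Big).$$
The last bracket vanishes for $\eta=1/(324pKL)$. This proves (11).

*Step 3: shrinking.* A uniformly random subspace can be generated by removing independent uniformly random directions one at a time. Suppose that the active dimension is $p+r$, with $r\ge1$, and remove the direction of a standard Gaussian vector $z\in\mathbb R^{p+r}$. Then $V_1^TV_1$ decreases by $V_1^Tzz^TV_1/\|z\|^2$. The Sherman–Morrison formula gives
$$\Phi'=\Phi+\frac{\|Yz\|^2}{\|(I-V_1Y)z\|^2}.$$
The numerator and denominator are independent, because $Y(I-V_1Y)=0$. The numerator has mean $\Phi$, and the denominator is a $\chi^2_r$ variable. For $r\ge3$, it follows that $\mathbb E\Phi'=\Phi\,(r-1)/(r-2)$. By telescoping, shrinking from dimension $p+r$ to $p+r'$, with $r'\ge2$, gives
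$$\mathbb E\Phi'=\frac{r-1}{r'-1}\,\Phi. \tag{17}$$
Initially $\Phi=p$, so after the first shrink $\mathbb E\Phi=p(n-p-1)/2^s\le2n$. Every later shrink, except the last, doubles $\Phi$ in conditional expectation.

The last shrink removes two directions. For each removal, the inequality $(1+x)^{1/4}\le1+x^{1/4}$, independence and Jensen's inequality give
$$\mathbb E(\Phi'/\Phi)^{1/4}\le1+\mathbb E|z_1|^{-1/2}<3 .$$
Put $c_1=72^4$. By Markov's inequality, the last shrink multiplies $\Phi$ by more than $c_1$ with conditional probability at most $9/72=1/8$.

*Step 4: combining the stages.* Say that a run *fails* as soon as $\Phi>K$, or if the last shrink multiplies $\Phi$ by more than $c_1$. For a given stage, let $\mathcal A$ be the event that no earlier stage has failed. For the last stage, include in $\mathcal A$ the requirement that the shrink factor is at most $c_1$. Let $\mu=\mathbb E[\Phi\,1_{\mathcal A}]$, with $\Phi$ evaluated just after the shrink.

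By (11), within a stage, $\Psi$ stopped when $\Phi$ first exceeds $K$ is a nonnegative supermartingale. Hence
$$\mathbb P(\mathcal A\text{ holds and }\Phi>K\text{ at some moment of the stage})\le2\mu/K. \tag{18}$$
Since $\xi\ge\Psi/2-p$, inequality (11) also gives $\mathbb E\Psi'\le(1-\eta\gamma)\Psi+2\eta\gamma p$ before failure. At the end of the stage, therefore,
$$\mathbb E[\Phi\,1_{\text{no failure}}]\le2\mu e^{-\tau}+2p. \tag{19}$$

In the first stage, $\mu\le2n$ and $e^\tau\ge4n$, so the right side of (19) is at most $3p$. If a stage ends with this bound and the next stage is intermediate, then the next stage has $\mu\le6p$ by (17). It ends with the bound $12pe^{-3}+2p\le3p$. By induction, all $s$ intermediate stages have $\mu\le6p$, and the last stage has $\mu\le3c_1p$.

Choose $c_0=16(12+6c_1)$. Summing (18) over the stages, the probability of failure is at most
$$\frac18+\frac{4n+12ps+6c_1p}K\le\frac18+\frac1{16}.$$

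It remains to bound the error when there is no failure. In the last stage $q=p$, and part 3 of Proposition 1 gives
$$\Delta_p\le L\|V_2\|_F^2=L\|XV_1\|_F^2\le L\xi .$$
Consequently,
$$\xi\le\Psi-p=\xi+(\xi+p)\frac{\Delta_p}{3pL}\le3\xi .$$
Before failure, (11) thus gives $\mathbb E(\Psi'-p)\le(1-\tfrac23\eta\gamma)(\Psi-p)$. At the end of the run,
$$\mathbb E[\Delta_p\,1_{\text{no failure}}]\le6c_1pL\,e^{-2\tau/3}\le\frac{6c_1p}K\,\varepsilon\le\frac\varepsilon{16}.$$
Markov's inequality now shows that $\mathbb P(\Delta_p>\varepsilon)\le\frac18+\frac1{16}+\frac1{16}=\frac14$. The bound on the angles follows from part 3 of Proposition 1.

*Step 5: the count.* The shrinks use at most $3np+9p^2(s+1)=O(pK)$ rotations. The number of ascent steps is at most
$$\frac{4\ln(KL/\varepsilon)+3s}{\eta\gamma}+s+2=O\Big(pK\,\frac L\gamma\,\log\frac{nL}\varepsilon\Big).$$
The proof used $L$ only as an upper bound on $\lambda_1-\lambda_n$ and $\gamma$ only as a lower bound on $\lambda_p-\lambda_{p+1}$. This gives the last assertion of the proposition.

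## References

[1] C. Rusu, "An iterative Jacobi-like algorithm to compute a few sparse approximate eigenvectors," arXiv:2105.14642.

[2] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, 1996.

[3] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, pp. 79–91, 1991.

[4] M. Kleinsteuber, U. Helmke and K. Hüper, "Jacobi's algorithm on compact Lie algebras," *SIAM J. Matrix Anal. Appl.*, vol. 26, 2004.

[5] U. Shalit and G. Chechik, "Efficient coordinate-descent for orthogonal matrices through Givens rotations," arXiv:1312.0624.

[6] D. H. Gutman and N. Ho-Nguyen, "Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds," arXiv:1912.10627.

[7] A. Han, P. Jawanpuria and B. Mishra, "Riemannian coordinate descent algorithms on matrix manifolds," arXiv:2406.02225.

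[8] K. Usevich, J. Li and P. Comon, "Approximate matrix and tensor diagonalization by unitary transformations: Convergence of Jacobi-type algorithms," arXiv:1905.12295.

[9] J. Bresch and O. Melnyk, "Stochastic Rayleigh–Ritz ascent: Global linear convergence under a spectral gap," arXiv:2610.42071.

[10] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent," arXiv:2209.03480.

[11] J. Wang, W. Wang, D. Garber and N. Srebro, "Efficient coordinate-wise leading eigenvector computation," arXiv:1702.07834.

[12] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," arXiv:1607.07837.

[13] D. Huang, J. Niles-Weed and R. Ward, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," arXiv:2102.03646.

[14] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

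[15] D. Leventhal and A. S. Lewis, "Randomized methods for linear constraints: Convergence rates and conditioning," *Math. Oper. Res.*, vol. 35, 2010.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.
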